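# Limits of pruning by deviations in discrete Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch-and-prune method of Schwarze and Stein discards a strategy when a unit step improves it. We study how much can be gained from arbitrary integer steps, tailored to the game, for a player with a fixed number $n\ge2$ of variables of range $R$. The goal is to leave, against each profile of the rivals, only best responses or at most $s$ candidates. Suppose that the objective function is quadratic with a constant positive definite Hessian and that the number $m>n$ of linear constraints is fixed. Then the worst-case number of steps required is $\Theta((\log R/\log s)^{n-1})$ for $2^n\le s\le R$, but $\Theta(R^{n-1})$ for $s\le2^{n-1}$. For general strictly convex objective functions on convex sets it is $\Theta(R^n/s^{n/(n-1)})$ for $s\le R^{n-1}$. For quadratic functions that are strictly convex only in single variables, $o(R^{n-1})$ steps improve the worst case of unit steps by at most a constant factor.

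**Keywords** Nash equilibrium problem · Discrete game · Branch and prune · Test set · Lower bound

## 1 Introduction

A Nash equilibrium [12] is a strategy profile from which no player can profitably deviate on her own. One profitable deviation therefore suffices to rule out a profile. In games with integer variables the same step may be profitable at many profiles, which allows an algorithm to discard all of them together.

Sagratella [15] built a branch-and-prune method for box-constrained games on this observation. Schwarze and Stein [17] extended its pruning criterion to convex strategy sets and tested it on quadratic games with polyhedral constraints. Both criteria change one variable by one unit, and all remaining profiles are enumerated. For a player with $n$ variables of range $R$, the number of strategies that no unit step improves can be of order $R^{n-1}$. Larger neighborhoods appear in the local solution concept of [9]. The cutting plane methods [6, 7] take a different route and compare a strategy with a fixed target strategy.

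We ask how far the criterion of [17] can be improved by admitting other steps, which we call deviations. They may be chosen with full knowledge of the game, but one set has to serve against all profiles of the rivals. Fix $n\ge2$ and a number $m>n$ of linear constraints, and consider the strictly convex quadratic games of [17]. We show that, in the worst case, $\Theta(\varepsilon^{1-n})$ deviations are necessary and sufficient to leave $R^\varepsilon$ candidates for large $R$, and $\Theta((\log R)^{n-1})$ to leave $2^n$ candidates. Halving the latter number raises the cost to $\Theta(R^{n-1})$, even if ties among best responses are exempted. Outside this class we show that no constant number of deviations improves the order $R^{n-1}$.

Sets of steps that improve every non-optimal point are known in integer optimization as test sets [8, 11, 16]. It is well known that their size can be exponential in the input length, even in fixed dimension. To our knowledge, the trade-off between the number of steps and the number of remaining points has not been determined before. The closest results concern vertices of integer hulls, where the exponent $n-1$ also occurs. We adapt the geometric scales of Cook, Hartmann, Kannan and McDiarmid [5] and the algebraic units of Bárány, Howe and Lovász [3]. Ari and Hildebrand [1] recently used geometric scales for integer quadratic programming. They attach a whole polytope of steps to each cell of a cover, whereas we count individual steps.

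Section 2 defines the model. We prove the lower bounds in Sect. 3 and construct deviation sets in Sect. 4. Section 5 combines both parts, and Sect. 6 lists what remains open.

## 2 Problem description and preliminary results

In a discrete Nash equilibrium problem, player $\nu=1,\dots,N$ minimizes $\theta_\nu(x^\nu,x^{-\nu})$ over $X_\nu=\widehat X_\nu\cap\mathbb Z^{n_\nu}$. We single out one player and drop her index. She solves
$$\min_x\ \theta(x,y)\quad\text{s.t.}\quad x\in X=\widehat X\cap\mathbb Z^n,$$
where $y$ ranges over the set $Y$ of the rivals' profiles. Thus $n\ge2$ counts only her own variables. The following assumption is in force throughout.

**Assumption 2.1** The set $\widehat X$ is convex, $X$ is non-empty, and $\|x-x'\|_\infty\le R$ holds for all $x,x'\in X$ with an integer $R\ge2$. The function $\theta(\cdot,y)$ is strictly convex in each single variable.

We consider two subclasses. The second one is contained in the first.

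**Assumption 2.2** For each $y\in Y$, the function $\theta(\cdot,y)$ is strictly convex on $\widehat X$.

**Assumption 2.3** The set $\widehat X$ is given by bounds on the variables and at most $m$ further linear inequalities, and
$$\theta(x,y)=\tfrac12x^\top Qx+(Cy+c)^\top x$$
with a symmetric positive definite matrix $Q$.

All constants in $O$, $\Omega$ and $\Theta$ depend only on $n$ and, under Assumption 2.3, on $m$.

**Definition 2.4** A *deviation set* is a finite set $D\subseteq\mathbb Z^n\setminus\{0\}$. A strategy $x\in X$ is a *candidate* against $y$ if no point $x\pm d\in X$ with $d\in D$ has a strictly smaller value of $\theta(\cdot,y)$. We denote the set of candidates by $S_D(y)$. For an integer $s\ge1$, the set $D$ is *$s$-sufficient* if, for each $y\in Y$, all candidates are best responses or $|S_D(y)|\le s$ holds.

Best responses are always candidates, so the $1$-sufficient sets are exactly the test sets that are valid for all $y$.

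Given deviation sets for all players, a profile *survives* if each player's strategy is a candidate. The criterion in [17, Theorem 3.2] never discards a profile that survives for the unit vectors. Likewise, any criterion that argues by profitable steps from given deviation sets must keep the surviving profiles, however it branches and however it certifies profitability. These profiles then have to be enumerated by [17, Algorithm 1].

**Proposition 2.5**

(i) If $e_1\in D$, then $|S_D(y)|\le2(R+1)^{n-1}$ for all $y$.

(ii) Under Assumption 2.2 there are at most $2^n$ best responses to each $y$.

*Proof* On a line parallel to $e_1$ the feasible integer points are consecutive, and the successive differences of $\theta(\cdot,y)$ increase strictly. Hence the line carries at most two candidates, which gives (i). Two distinct best responses cannot be congruent modulo 2, since their midpoint would be feasible and strictly better. This gives (ii). □

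Under Assumption 2.2 and for $s\ge2^n$, being $s$-sufficient therefore just means $|S_D(y)|\le s$ for all $y$.

Let $k_{\rm conv}(R,s)$ be the least $k$ such that every player satisfying Assumption 2.2 has an $s$-sufficient set with at most $k$ elements. Define $k_{\rm quad}(R,s)$ in the same way for Assumption 2.3.

We will use the following consequence of the flatness theorem (see [4, Chap. VII]).

**Lemma 2.6** There is a constant $\omega=\omega(n)$ such that every compact convex set in $\mathbb R^n$ without interior integer points lies between two parallel hyperplanes of distance at most $\omega$.

## 3 Theoretical limits

In this section we construct games in which all small deviation sets leave many candidates. We put $W:=2nR^2$, which exceeds $\|x\|^2$ on all strategy sets of the player considered.

### 3.1 Long candidate lists

Our first game contains many copies of one configuration. The copies are distorted so differently that no step is useful in two of them. As in [3], the distortions come from units of a number field.

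**Theorem 3.1** There are constants $\gamma>0$ and $R_0$, depending only on $n$, such that for each $R\ge R_0$ there is a two-player game with the following properties.

(i) Both players have $n$ variables and satisfy Assumption 2.3 with $Q=2I$, $m=n+1$ and integer data.

(ii) Let $2\le s\le R^{1/3}$, and let the players' deviation sets satisfy
$$|D_1|+|D_2|<\gamma\,(\log R/\log s)^{n-1}.$$
Then there is some $y\in X_2$ with a unique best response such that at least $s+1$ profiles $(x,y)$ survive.

*Proof* Fix a totally real number field of degree $n$, with embeddings $\sigma_1,\dots,\sigma_n$ and ring of integers $\mathcal O$. We identify $\mathcal O$ with $\mathbb Z^n$ by an integral basis and write
$$\operatorname{Tr}\alpha=\sum_i\sigma_i(\alpha),\qquad \operatorname{Log}\alpha=(\log|\sigma_i(\alpha)|)_{i=1}^n.$$
We call $\alpha$ totally positive if all $\sigma_i(\alpha)$ are positive. The following facts are standard [13, Chap. I].

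- The $\sigma_i$ are linearly independent linear forms on $\mathbb Z^n$. Hence $\|\alpha\|_\infty\le\rho\max_i|\sigma_i(\alpha)|$ holds with a constant $\rho$.
- The map $(x,y)\mapsto\operatorname{Tr}(xy)$ is a bilinear form with integer coefficients.
- Every $\alpha\in\mathcal O\setminus\{0\}$ satisfies
$$\prod_i|\sigma_i(\alpha)|\ge1.\tag{1}$$
- By Dirichlet's unit theorem, there are units $\eta_1,\dots,\eta_{n-1}$ with linearly independent vectors $\operatorname{Log}\eta_i$. After squaring, they are totally positive.

The last fact yields constants $0<a\le b$ such that $\eta^\xi:=\prod_i\eta_i^{\xi_i}$ satisfies
$$a\|\xi\|_\infty\le\|\operatorname{Log}\eta^\xi\|_\infty\le b\|\xi\|_\infty\qquad\text{for all }\xi\in\mathbb Z^{n-1}.\tag{2}$$

*The game.* Let $A(t)$ be the set of totally positive $\alpha\in\mathcal O$ with $\operatorname{Tr}\alpha\le t$. With $T:=R/(2\rho)$ we put $X_1=X_2=A(T)$ and
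$$\theta_1(x,y)=\|x\|^2+W\operatorname{Tr}(xy),\qquad\theta_2(x,y)=\|y\|^2+W\operatorname{Tr}(xy).$$
The set $A(T)$ lies in $[-R/2,R/2]^n$. Among the finitely many integer points of this box, those with $\sigma_i>0$ are strictly separated by a hyperplane from those with $\sigma_i\le0$. After a small perturbation and scaling, this hyperplane has integer data. Together with the bound on the trace, this proves (i).

*Profitable steps.* Put $t:=n(s+1)$. For sufficiently large $R_0$ we have $t\le\sqrt T$. Let $u$ be a totally positive unit with
$$\|\operatorname{Log}u\|_\infty\le\log(T/t).\tag{3}$$
Then $uA(t)$ and $u^{-1}A(t)$ are contained in $A(T)$. Let $\alpha,\beta\in A(t)$, and suppose that $x'=u\alpha\pm d\in X_1$ is strictly better than $u\alpha$ against $u^{-1}\beta$. We claim that
$$\|\operatorname{Log}d-\operatorname{Log}u\|_\infty<n^2\log t.\tag{4}$$

Indeed, $\alpha':=x'/u\in\mathcal O$ is totally positive. Traces are integers, so the choice of $W$ implies
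$$\operatorname{Tr}(\alpha'\beta)\le\operatorname{Tr}(\alpha\beta)\le t^2.$$
By (1) we have $\sigma_i(\beta)\ge t^{1-n}$, and hence $0<\sigma_i(\alpha')\le t^{n+1}$ for all $i$. The non-zero element $\delta:=\alpha'-\alpha=\pm d/u$ thus satisfies $|\sigma_i(\delta)|\le t^{n+1}$ for all $i$. Applying (1) to $\delta$ gives $|\sigma_i(\delta)|\ge t^{-(n^2-1)}$, and (4) follows.

By symmetry, a profitable step $\pm d$ of player 2 at $(u\alpha,u^{-1}\beta)$ satisfies (4) with $u^{-1}$ in place of $u$.

*Counting.* Define
$$g:=\Big\lceil\frac{2n^2\log t}{a}\Big\rceil,\qquad M:=\Big\lfloor\frac{\log(T/t)}{bg}\Big\rfloor,\qquad U:=\{\eta^{g\xi}\mid\xi\in\mathbb Z^{n-1},\ \|\xi\|_\infty\le M\}.$$
By (2), all $u\in U$ satisfy (3), and their vectors $\operatorname{Log}u$ have pairwise $\ell_\infty$-distances of at least $2n^2\log t$. From $g=O(\log s)$ and $\log(T/t)\ge\frac12\log T$ we obtain
$$|U|=(2M+1)^{n-1}\ge\gamma\,(\log R/\log s)^{n-1}$$
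for a suitable $\gamma>0$.

Each $d\in D_1$ satisfies (4) for at most one $u\in U$. The same holds for each $d\in D_2$ with $u^{-1}$ in place of $u$. Since $|D_1|+|D_2|<|U|$, there is some $u\in U$ for which all profiles in $uA(t)\times u^{-1}A(t)$ survive.

We take $y=u^{-1}$. The set $A(t)$ contains $1,\dots,s+1$, which yields $s+1$ surviving profiles $(x,y)$. By (1) and the inequality of arithmetic and geometric means, each totally positive $\alpha\in\mathcal O$ satisfies $\operatorname{Tr}\alpha\ge n$, with equality only for $\alpha=1$. Hence $u$ is the unique best response to $y$. □

In particular, at least $s$ of the surviving profiles are not equilibria. The same game works for all admissible $s$, and it is even a potential game.

In the remaining constructions the rival's objective function is irrelevant. To ensure that no step of a rival removes the profiles in question, one may add a third player with the same strategy set $Y$ and let both rivals minimize $\|y-y'\|^2$. At $y'=y$ both then play best responses.

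### 3.2 Short candidate lists

For small $s$ the number of deviations must grow polynomially in $R$. We use the familiar cone over a long segment or a large cube, whose integer points have no small generating set.

**Theorem 3.2** Let $1\le j\le n-1$. There is a player satisfying Assumption 2.3 with $Q=2I$ and $m=j$ such that, for $s<2^{n-1}+2^{n-1-j}$, every $s$-sufficient set has at least $((R-1)/2)^j$ elements.

*Proof* The player chooses $x=(w,v,z)$ with $w\in\{0,\dots,R\}^j$, $v\in\{0,1\}^{n-1-j}$ and $z\in\{0,1\}$, subject to $w_i\le Rz$ for all $i$. The rival chooses $y=(p,h)\in\{1,\dots,R-1\}^j\times\{0,\dots,nR^2\}$, and
$$\theta(x,y)=\sum_iw_i(w_i-2p_i-1)+\sum_lv_l(v_l-1)+z(z-1)+hz.$$
Given $p$, let $h=\sum_ip_i(p_i+1)-1$. The $2^{n-1-j}$ strategies with $z=0$ have value $0$. For $z=1$ the value is
$$-1+\sum_i(w_i-p_i)(w_i-p_i-1).$$
It equals $-1$ at the $2^{n-1}$ strategies with $w\in p+\{0,1\}^j$, which are the best responses, and it is positive otherwise.

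Suppose that no $d\in D$ has its $w$-part in $\pm(p+\{0,1\}^j)$. Then all strategies with $z=0$ are candidates. Together with the best responses they number more than $s$, so $D$ is not $s$-sufficient. Each $d$ meets the stated condition for at most $2^j$ of the $(R-1)^j$ vectors $p$, and the assertion follows. □

### 3.3 More general games

We now relax Assumption 2.3 in three ways. Each of them prevents a constant number of deviations from improving the order $R^{n-1}$ in Proposition 2.5. Firstly, we let the Hessian depend on the rival's strategy. The vectors $y^\tau$ below follow a construction from [2].

**Theorem 3.3** For each $R\ge2$ there is a box-constrained player satisfying Assumption 2.2, with unique best responses, such that the following holds. If $|D|\le k$ with an integer $k\ge1$, then some $y\in Y$ satisfies
$$|S_D(y)|\ge\frac{(R/2)^{n-1}}{n\,(2nk)^{(n-1)/n}}.$$

*Proof* With $r:=\lfloor R/2\rfloor$, let $X=\{-r,\dots,r\}^n$, $Y=\{-R^{n-1},\dots,R^{n-1}\}^n$ and
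$$\theta(x,y)=\|x\|^2+W\langle y,x\rangle^2.$$
The unique best response is always $0$. Choose a prime $p$ with $(n-1)k<p\le2nk$ and put $H:=p^{(n-1)/n}$. We may assume $H\le R^{n-1}$, since otherwise the asserted bound is smaller than one.

For $\tau=0,\dots,p-1$, the lattice
$$\{y\in\mathbb Z^n\mid y_i\equiv\tau^{i-1}y_1\pmod p,\ i=2,\dots,n\}$$
has determinant $p^{n-1}$. By Minkowski's convex body theorem, it contains some $y^\tau\ne0$ with $\|y^\tau\|_\infty\le H$. As $H<p$, we have $y_1^\tau\not\equiv0\pmod p$. The Vandermonde determinant modulo $p$ shows that any $n$ of these vectors are linearly independent. Each $d\in D$ is therefore orthogonal to at most $n-1$ of them, and some $y=y^\tau$ is orthogonal to no element of $D$.

Every $x\in X$ with $\langle y,x\rangle=0$ is a candidate against this $y$, because each step $\pm d$ raises the second term of $\theta$ by at least $W$. On $\{0,\dots,r\}^n$ the form $\langle y,\cdot\rangle$ takes at most $nH(r+1)$ values. Hence at least $(r+1)^{n-1}/(nH)$ points share one value. Subtracting one of these points from all of them yields the required candidates. □

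Secondly, we let the number of constraints grow.

**Example 3.4** Given $k$, put $\kappa:=k+1$, $M:=\kappa\lfloor R/(n\kappa^2)\rfloor$ and $Y:=\{0,\dots,k\}^{n-1}$. Let $X$ consist of all $x=(w,z)\in\{0,\dots,R\}^{n-1}\times\{0,\dots,R\}$ with
$$\kappa z\ge\sum_i\big(a_iw_i-Ma_i(a_i+1)/2\big)\qquad\text{for all }a\in Y,\tag{5}$$
and let $\theta(x,y)=\|x\|^2+W(\kappa z-\langle y,w\rangle)$.

For $d=(d',d_n)\ne0$, the equation $\kappa d_n=\langle y,d'\rangle$ has at most $\kappa^{n-2}$ solutions $y\in Y$. If $|D|\le k$, then some $y$ solves none of these equations. Every strategy at which inequality $a=y$ is tight is a candidate against $y$, since each feasible step raises $\kappa z-\langle y,w\rangle$ by at least one.

Let each $w_i$ be a multiple of $\kappa$ in $[y_iM,(y_i+1)M]$. The $i$-th summand in (5) changes by $w_i-Ma_i$ when passing from $a_i-1$ to $a_i$, so the right-hand side is maximal at $a=y$. This maximum is a multiple of $\kappa$ in $[0,\kappa R]$. Each such $w$ thus extends to a tight strategy, and
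$$|S_D(y)|\ge(M/\kappa+1)^{n-1}\ge\Big(\frac{R}{n(k+1)^2}\Big)^{n-1}.$$

Thirdly, we admit the non-convex quadratic functions of [17].

**Example 3.5** Put $z(x):=\sum_ix_i-R+1$ and
$$X=\{x\in\{0,\dots,R\}^n\mid0\le z(x)\le1\},\qquad\theta(x,y)=z(x)\,(2z(x)+R-3-x_1).$$
All squares $x_i^2$ have positive coefficients, so Assumption 2.1 holds. The only strategy with a negative value is $Re_1$. The $\binom{R+n-2}{n-1}$ strategies with $z(x)=0$ have value zero, and each of them is improved only by its own step $Re_1-x$. Hence at least $\binom{R+n-2}{n-1}-|D|$ of them are candidates.

By Proposition 2.5, unit steps are thus worst-case optimal in this class, up to a constant factor, among all sets of $o(R^{n-1})$ deviations.

## 4 Algorithmic application

We now construct deviation sets that match Theorem 3.1, the case $j=n-1$ of Theorem 3.2, and Theorem 3.3. We write $f=\theta(\cdot,y)$ for an arbitrary $y\in Y$ and put
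$$V:=\{v\in\mathbb Z^n\mid0<\|v\|_\infty\le R\}.$$

### 4.1 Deviation sets for convex polyhedral strategy sets

Let Assumption 2.3 hold, and write $x^\top Qx=\sum_{i=1}^n\lambda_i\ell_i(x)^2$ with $\lambda_i>0$ and linear forms $\ell_i$. Consider the $\ell_i$, the coordinates and the left-hand sides of the constraints. The kernels of these at most $m+2n$ forms divide $\mathbb R^n$ into pointed cones. Triangulating them gives a family $\mathcal K$ of $O(1)$ simplicial cones
$$K=\{v\in\mathbb R^n\mid z_1(v)\ge0,\dots,z_n(v)\ge0\}$$
that cover $\mathbb R^n$. On each of them, none of the $m+2n$ forms takes both signs.

**Lemma 4.1** Let $K\in\mathcal K$.

(i) For all $d,e\in K$ we have $d^\top Qe\ge0$.

(ii) If $x,x'\in X$ and $x'-x=d+e$ with $d,e\in K\cap\mathbb Z^n$, then $x+d$ and $x'-d$ lie in $X$, and
$$f(x)+f(x')-f(x+d)-f(x'-d)=d^\top Qe.$$

*Proof* All summands of $d^\top Qe=\sum_i\lambda_i\ell_i(d)\ell_i(e)$ are non-negative. In (ii), the values of each coordinate and each constraint at $x+d$ and at $x+e=x'-d$ lie between their values at $x$ and $x'$. The identity follows by expanding $f$. □

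For an integer $q\ge2$, the *level* of a real number $\zeta$ is $\lfloor\log_q|\zeta|\rfloor$, and the level of $0$ is $-\infty$. The next lemma makes our bounds independent of the size of the coefficients.

**Lemma 4.2** Every real linear form $z$ attains $O(1+\log R/\log q)$ levels on $V$.

*Proof* For $i=1,\dots,n$, let $v^i$ minimize $|z|$ over $V\setminus\operatorname{span}(v^1,\dots,v^{i-1})$. The numbers $\mu_i:=|z(v^i)|$ are non-decreasing. By Cramer's rule, each $v\in V$ has the form $\sum_ja_jv^j$ with $|a_j|\le n!R^n$. If $i$ is the largest index with $a_i\ne0$, then
$$\mu_i\le|z(v)|\le n\,n!R^n\mu_i.$$
Each of these $n$ intervals meets at most $2+\log_q(n\,n!R^n)$ levels. □

Algorithm 1 rounds $n-1$ cone coordinates to their levels and minimizes the last one. This selection rule is known from approximate Pareto sets [14].

> **Algorithm 1:** Construction of a deviation set
>
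> **Input:** Family $\mathcal K$, range $R$, integer $q\ge2$
>
> **Output:** Deviation set $D$
>
> 1. Initialize $D:=\emptyset$.
> 2. For each $K\in\mathcal K$, partition $V\cap K$ into classes according to the levels of $z_1,\dots,z_{n-1}$.
> 3. From each class, add one vector with minimal $z_n$ to $D$.

**Theorem 4.3** Under Assumption 2.3, the output of Algorithm 1 satisfies
$$|D|=O\big((1+\log R/\log q)^{n-1}\big)\qquad\text{and}\qquad|S_D(y)|\le q^n\quad\text{for all }y\in Y.$$

*Proof* The size bound follows from Lemma 4.2. Suppose that $|S_D(y)|>q^n$. Then two distinct candidates $x,x'$ are congruent modulo $q$, so that $x'-x=qv$ with $v\in V\cap K$ for some $K\in\mathcal K$. Let $d\in D$ be the vector chosen from the class of $v$.

Whenever $z_i(d)>0$, we have $z_i(d)<qz_i(v)$. For $i<n$ this holds because the levels agree, and for $i=n$ because $z_n(d)\le z_n(v)$. Thus $e:=qv-d$ satisfies $e-\varepsilon d\in K$ for some $\varepsilon>0$, and in particular $e\in K$. Lemma 4.1(i) yields
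$$d^\top Qe\ge\varepsilon\,d^\top Qd>0.$$
By Lemma 4.1(ii), the points $x+d$ and $x'-d$ are feasible, and $f(x+d)<f(x)$ or $f(x'-d)<f(x')$ holds. This contradicts the choice of $x$ and $x'$. □

For rational data all cones can be chosen rational, and only polynomially many levels need to be tried. Each element of $D$ solves an integer linear program in $n$ variables, so $D$ is computable in polynomial time for fixed $n$ and $m$ [10].

A step $d$ is feasible and profitable exactly if
$$x+d\in\widehat X\qquad\text{and}\qquad d^\top(Qx+Cy+c)+\tfrac12d^\top Qd<0.$$
These conditions are linear in $(x,y)$. The pruning can therefore be carried out by splitting along linear inequalities as in [17, Algorithm 2], except that the last inequality couples the players. At most $q^n|Y|$ profiles remain.

For complete pruning we use the classical test set of irreducible vectors [8, 11] and estimate its size.

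**Proposition 4.4** Under Assumption 2.3 there is a $1$-sufficient set with $O(R^{n-1})$ elements.

*Proof* Let $H_K$ consist of those vectors in $V\cap K$ that are not the sum of two non-zero integer vectors from $K$, and put $D:=\bigcup_{K\in\mathcal K}H_K$. Since $K$ lies in an orthant, induction on the $\ell_1$-norm shows that each vector in $V\cap K$ is a sum of elements of $H_K$.

Let $x,x'\in X$ with $f(x')<f(x)$, and write $x'-x=\sum_ih^i$ with all $h^i$ in one set $H_K$. By Lemma 4.1, all points $x+h^i$ are feasible, and
$$\sum_i\big(f(x+h^i)-f(x)\big)=f(x')-f(x)-\sum_{i<j}(h^i)^\top Qh^j<0.$$
Hence $x$ is not a candidate, and $D$ is $1$-sufficient.

To bound a non-empty $H_K$, let $d\in V\cap K$ have minimal norm $\lambda:=\|d\|_\infty$. The set $K\cap[-\lambda,\lambda]^n$ has no interior integer point. By Lemma 2.6, its dilate $K\cap[-2R,2R]^n$ lies in a slab of width $2\omega R/\lambda$. Counting along the coordinate direction closest to the normal of this slab shows that the dilate contains $O(R^n/\lambda)$ integer points.

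The dilate contains the sets $H_K+jd$ for $j=0,\dots,\lfloor R/\lambda\rfloor$. They are pairwise disjoint by the definition of $H_K$. This gives $|H_K|=O(R^{n-1})$. □

### 4.2 Deviation sets for general convex games

Under Assumption 2.2 alone, the optimal order is attained by short steps that do not depend on the game. The proof uses the standard decomposition of a set with a cone condition into Lipschitz graphs.

**Theorem 4.5** Let Assumption 2.2 hold, let $1\le L\le R$, and put $D_L:=\{d\in\mathbb Z^n\mid0<\|d\|\le L\}$. Then
$$|S_{D_L}(y)|\le\Gamma\,(R/L)^{n-1}\qquad\text{for all }y\in Y$$
with a constant $\Gamma=\Gamma(n)\ge1$.

*Proof* For $L<4\omega$ this follows from Proposition 2.5(i), so let $L\ge4\omega$. It suffices to bound the set $S$ of candidates in one residue class modulo 2.

The midpoint of two distinct points of $S$ is feasible and strictly better than at least one of them. Their distance must therefore exceed $2L$. For $x\in S$ define
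$$G_x:=\operatorname{conv}\Big(\{0\}\cup\Big\{L\frac{x'-x}{\|x'-x\|}\ \Big|\ x'\in S\setminus\{x\},\ f(x')\le f(x)\Big\}\Big).$$
By strict convexity, each $d\in G_x\setminus\{0\}$ satisfies $f(x+d)<f(x)$. It also satisfies $x+d\in\widehat X$ and $\|d\|\le L$. As $x$ is a candidate, no such $d$ is integer. Moreover, $0$ is not an interior point of $G_x$, because $d$ and $-d$ cannot both decrease a convex function.

Lemma 2.6 thus provides a unit vector $a_x$ with
$$|\langle a_x,x'-x\rangle|\le\frac{\omega}{L}\|x'-x\|\le\frac14\|x'-x\|\qquad\text{for all }x'\in S\text{ with }f(x')\le f(x).\tag{6}$$

Partition the unit sphere into $O(1)$ parts of diameter at most $1/4$, and group the points $x\in S$ by the part containing $a_x$. Fix a group and a vector $a$ from its part. For two distinct members $x,x'$, apply (6) at the one with the larger value of $f$. This gives $|\langle a,x'-x\rangle|\le\frac12\|x'-x\|$.

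The projections of the members onto $a^\perp$ hence have pairwise distances greater than $L$. They lie in an $(n-1)$-dimensional ball of radius $\sqrt nR$, so the group has $O((R/L)^{n-1})$ members. □

## 5 Tightness results

We can now determine the worst-case number of deviations.

**Theorem 5.1** Fix $n\ge2$ and $m\ge n+1$. For all sufficiently large $R$, and uniformly in $s$,
$$k_{\rm quad}(R,s)=\begin{cases}\Theta(R^{n-1})&\text{if }1\le s\le2^{n-1},\\[2pt]\Theta\big((\log R/\log s)^{n-1}\big)&\text{if }2^n\le s\le R.\end{cases}$$
Moreover, $k_{\rm quad}(R,s)=\Omega(R)$ holds for all $s<\frac34\,2^n$.

*Proof* The first case follows from Proposition 4.4 and Theorem 3.2 with $j=n-1$. The last assertion is Theorem 3.2 with $j=1$.

In the second case, put $q:=\lfloor s^{1/n}\rfloor\ge2$. Then $q^n\le s\le q^{2n}$, and Theorem 4.3 gives the upper bound. For $s\le R^{1/3}$, the lower bound is Theorem 3.1 with $D_2=\emptyset$. For larger $s$ we only need $k_{\rm quad}(R,s)\ge1$. This holds because the empty set is not $s$-sufficient for $\theta=\|x\|^2$ on $\{0,\dots,R\}^n$. □

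**Theorem 5.2** Fix $n\ge2$. For $R\ge2$ and $1\le s\le R^{n-1}$,
$$k_{\rm conv}(R,s)=\Theta\big(R^n/s^{n/(n-1)}\big).$$

*Proof* For $s<\Gamma$, the set $V$ is $s$-sufficient and has $O(R^n)$ elements. For $s\ge\Gamma$, we apply Theorem 4.5 with $L:=R\,(\Gamma/s)^{1/(n-1)}\in[1,R]$ and use $|D_L|=O(L^n)$.

Conversely, let $D$ be $s$-sufficient for the player from Theorem 3.3. Her best responses are unique, so $|S_D(y)|\le s$ holds for all $y$. Since $|X|\ge R^n>s$, the set $D$ is non-empty. Theorem 3.3 with $k=|D|$ now gives the lower bound. □

## 6 Conclusion

How far the pruning criterion of Schwarze and Stein can be improved by further deviations depends on the problem class. In fixed dimension, for non-convex quadratic objective functions, unit steps already achieve the best worst-case order available from $o(R^{n-1})$ deviations. For general strictly convex functions, $k\le R^n$ deviations gain a factor of order $k^{(n-1)/n}$ in the worst case, and no more. For a constant positive definite Hessian and a fixed number $m>n$ of linear constraints, $\Theta((\log R)^{n-1})$ deviations are necessary and sufficient to leave $2^n$ candidates against each profile of the rivals.

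We have not determined the order of $k_{\rm quad}(R,s)$ for $2^{n-1}<s<2^n$, nor the best dependence of the constants on $n$ and $m$. Our upper bounds count candidates per profile of the rivals and do not give a polynomial-time method for finding equilibria. Our lower bounds concern pruning by fixed steps, and we do not claim them for the cuts of [6, 7].
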